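# Which Guarantees Can Hybrid RL Achieve? A Characterization for Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid reinforcement learning (RL), an agent has $N_0$ offline samples and $N_1$ online episodes. A *guarantee* assigns to each environment its own regret budget and its own target for the sub-optimality gap. We determine which guarantees are attainable, for every model class and every offline data distribution, up to factors polynomial in the log-size of the class. The criterion is the existence of non-adaptive schedules that respect each environment's budget until that environment can be told apart from a reference. One algorithm attains every guarantee that meets the criterion, and every attainable guarantee meets it. There is no additive $\sqrt{N_1}$ term, so the result covers the small regrets that offline data make possible. For tabular MDPs and linear contextual bandits, the criterion reduces to an explicit one-step coefficient.

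## 1 Introduction

Logged data can shorten online exploration, and many works bound this benefit (Xie et al., 2021; Song et al., 2023; Wagenmaker and Pacchiano, 2023; Li et al., 2023). Huang et al. (2025) asked for a unified algorithm and a characterization of what offline data contribute. Under an Eluder-type condition, they bound the sub-optimality gap through coverage of an optimal policy, and the regret through coverage of sub-optimal policies. Their lower bound concerns one family of two-armed contextual bandits.

Such results certify one instance-dependent bound at a time. They do not say whether other bounds are possible, and different attainable bounds can be incompatible. We therefore study the general question:

*Given a model class and an offline data source, which instance-dependent bounds on regret and sub-optimality gap can some algorithm attain?*

The closest general tool is the decision-estimation coefficient (DEC) of Foster et al. (2021, 2023). It addresses minimax values, and its regret bounds do not resolve values below $\sqrt{N_1}$ (Remark 5.1). Informative offline data lead to exactly that range.

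Our contributions are the following.

- **A characterization for all classes.** We define a non-adaptive scheduling game whose value decides attainability (Theorems 3.1 and 5.1, Corollary 3.1). No structural assumption is needed. To our knowledge, this is new even when $N_0=0$.
- **An explicit coefficient.** Under an Eluder-type condition and a rank condition, a one-step coefficient $\Gamma$ is both sufficient and necessary (Theorems 3.2 and 5.2). This covers tabular MDPs and linear contextual bandits, in expectation as well as with high probability.
- **Consequences for coverage.** Short evaluations of $\Gamma$ give bounds of the form in Huang et al. (2025). They also give a tight trade-off in which coverage of the optimal policy does reduce regret (Corollary 4.3).
- **Near-optimality of the reduction.** At a fixed information threshold, Theorem 3.1 loses the square of the log-size of the class. This loss is necessary up to a lower-order factor (Theorem 5.3).

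**Table 1.** Scope of results that come with lower bounds.

| Work | Model class | Guarantees treated | Offline data |
|---|---|---|---|
| Huang et al. (2025) | Eluder-type; lower bound for one family | Two coverage-dependent rates | Yes |
| Chandak et al. (2026) | Linear bandits; matching regret bounds on the ball | Worst-case rates | Yes |
| Foster et al. (2023) | General | Minimax, with regret above $\sqrt{N_1}$ | No |
| Wagenmaker and Foster (2023) | General, with regularity | The Graves–Lai rate | No |
| This paper | General | Any regret budget and gap target | Yes |

Related work is discussed in Appendix A.

## 2 Problem Formulation

**Notations.** The squared Hellinger distance is $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. Total variation distance is at most $D$. We set $0/0=0$, $x/\infty=0$, and $x/0=\infty$ for $x>0$.

### 2.1 Preliminaries

An *environment* $M$ is an episodic MDP of horizon $H$, together with the law of one offline sample. The state and action spaces $\mathcal X,\mathcal A$ are finite but arbitrarily large. All value functions lie in $[0,1]$. The true environment belongs to a known class $\mathcal M$.

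An offline sample is usually a trajectory of a behavior policy $\rho$, which may be unknown and hence part of $M$. Our general results allow any offline law, including demonstrations, reward-free logs and data with shifted dynamics.

Let $\Pi_0$ be the set of deterministic Markov policies, and let $\Pi$ be the set of their mixtures. When a mixture is executed, the drawn component is recorded with the trajectory. Write $V_M^\pi$ for the value of $\pi$ and

$$g_M(\pi)=\max_{\pi'}V_M^{\pi'}-V_M^\pi .$$

Let $D^2_\pi(M,M')$ be the squared Hellinger distance between the laws of one episode of $\pi$. Define $D^2_{\rm off}(M,M')$ likewise for one offline sample. Both $g_M(\pi)$ and $D^2_\pi$ are linear in $\pi$. An *experiment* is an element of $\Pi_0\cup\{\rm off\}$.

### 2.2 Hybrid Learning

Fix $N_0\ge0$ and $N_1\ge1$. A *guarantee* is a pair of functions $R,\varepsilon:\mathcal M\to[0,\infty]$. Taking $\varepsilon\equiv\infty$ gives regret minimization, and taking $R\equiv\infty$ gives sub-optimality gap minimization. Constant functions give minimax problems.

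For an integer $\lambda\ge1$, an algorithm is *$\lambda$-admissible* if it reads at most $\lambda N_0$ independent offline samples, plays between $N_1$ and $\lambda N_1$ episodes, and outputs some $\hat\pi\in\Pi$. Its regret is $\sum_tg_M(\pi_t)$, summed over all the episodes it plays. Define

$$F(\lambda)=\inf_{\lambda\text{-admissible}}\ \sup_{M\in\mathcal M}\ \mathbb P_M\big(\mathrm{Regret}>\lambda R(M)\ \text{ or }\ g_M(\hat\pi)>\lambda\varepsilon(M)\big).$$

Thus $F(\lambda)$ is the least failure probability when all resources and targets are relaxed by the factor $\lambda$.

The guarantee is met *in expectation within factor $\lambda$* if some $\lambda$-admissible algorithm has expected regret at most $\lambda R(M)$ and expected gap at most $\lambda\varepsilon(M)$ for every $M$. By Markov's inequality, this implies

$$F(k\lambda)\le 2/k\quad\text{for every integer }k\ge1.\tag{1}$$

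## 3 A Universal Hybrid RL Framework

### 3.1 Algorithm Design

**Version space.** Fix $\delta\in(0,1/2]$ and a finite set $\mathcal N\subseteq\mathcal M$. We require every $M\in\mathcal M$ to have a representative $M^\circ\in\mathcal N$ with $D_e^2(M,M^\circ)\le\alpha$ for all experiments $e$, where

$$\alpha\cdot(\text{maximum number of offline and online samples used})\le\delta^2.\tag{2}$$

For a finite class, take $\mathcal N=\mathcal M$ and $\alpha=0$. Put

$$b=\log(|\mathcal N|/\delta),\qquad J=1+\lfloor\log_{3/2}|\mathcal N|\rfloor .$$

The version space $\mathcal V$ starts as $\mathcal N$. After each sample, we permanently remove every model whose log-likelihood on the pooled offline and online data is more than $2b$ below the maximum over $\mathcal N$.

**References.** A *reference* $\bar M$ assigns an environment $\bar M_e\in\mathcal M$ to each experiment $e$, and generates the outcome of $e$ from that environment.

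The *median reference* of $\mathcal V$ is defined separately for each $e$. For each member of $\mathcal V$, take the smallest closed $D_e$-ball around it that contains more than half of $\mathcal V$. Let $\bar M_e$ be a member whose radius is least.

**Schedules.** A *schedule* is a list $\sigma=(\pi_1,\dots,\pi_m;\hat\pi)$ with $N_1\le m\le\lambda N_1$. The information it gathers against $M$ in $t$ steps is

$$I_t(M)=\lambda N_0D^2_{\rm off}(M,\bar M)+\sum_{s\le t}D^2_{\pi_s}(M,\bar M).$$

**Definition 3.1 (Schedule value).** Fix a threshold $\kappa\in(0,1]$. A schedule *fails on $M$* if either

- $I_{t-1}(M)\le\kappa$ and $\sum_{s\le t}g_M(\pi_s)>\lambda R(M)$ for some $1\le t\le m$, or
- $I_m(M)\le\kappa$ and $g_M(\hat\pi)>\lambda\varepsilon(M)$.

With $Q$ ranging over distributions on schedules, define

$$S(\lambda,\kappa)=\sup_{\bar M}\ \inf_Q\ \sup_{M\in\mathcal M}\ Q(\sigma\text{ fails on }M).$$

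This definition involves only gaps and pairwise distances, and a schedule never sees data. The order of its policies matters, because a policy that is expensive for $M$ becomes permissible once enough information against $M$ has been gathered.

**Algorithm 1 (Schedule and restart).** The inputs are $\lambda$, $\kappa$ and a number $s>S(\lambda,\kappa)$. Set $n=\lceil256b/\kappa\rceil$.

1. Read $n\lambda N_0$ offline samples and update $\mathcal V$.
2. Begin a phase. Store $\mathcal V_0=\mathcal V$ and form its median reference. For this reference, draw a schedule from a distribution that fails on each $M$ with probability at most $s$.
3. For $t=1,\dots,m$, execute $\pi_t$ for a block of $n$ episodes and update $\mathcal V$. If $|\mathcal V|\le\frac23|\mathcal V_0|$ after a block, return to Step 2.
4. Output the schedule's $\hat\pi$.

If $\mathcal V$ becomes empty, the algorithm finishes in any admissible way.

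### 3.2 Theoretical Analysis

**Theorem 3.1.** Algorithm 1 is $nJ\lambda$-admissible. In every environment $M$, with probability at least $1-Js-2\delta$,

$$\mathrm{Regret}\le nJ\lambda R(M)\qquad\text{and}\qquad g_M(\hat\pi)\le\lambda\varepsilon(M).$$

In particular, $F(nJ\lambda)\le J\,S(\lambda,\kappa)+2\delta$.

Theorem 5.1 gives the converse $S(\lambda,\kappa)\le2F(\lambda)+2\kappa$. Together they yield our main characterization.

**Corollary 3.1.** Let $\mathcal M$ be any finite class and $(R,\varepsilon)$ any guarantee. Put $L=\log(2|\mathcal M|)$ and $\kappa=1/(100J)$. Let $\Lambda$ be the least $\lambda$ with $S(\lambda,\kappa)\le4\kappa$, or $\infty$ if there is none.

1. If $\Lambda<\infty$, Algorithm 1 meets the guarantee within factor $O(L^3)\Lambda$ with probability at least $0.9$.
2. For every $\lambda<\Lambda$, we have $F(\lambda)>\kappa$.
3. No algorithm meets the guarantee in expectation within a factor below $\Lambda/(200J)$, where $J=O(L)$.

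**Remark 3.1.** For a finite class, schedules have finitely many failure patterns, so the minimax theorem applies to Definition 3.1. Hence, up to the stated factors, every impossibility result has a certificate of the same form. The certificate is a reference and a prior under which every fixed schedule fails with non-negligible probability.

For structured classes, one step can replace a whole schedule. For nonempty $\mathcal C\subseteq\mathcal M$, let $w_{\mathcal C}(\pi)=\sup_{M,M'\in\mathcal C}D_\pi^2(M,M')$, and define $w_{\mathcal C}({\rm off})$ likewise.

**Definition 3.2 (Explore-or-commit coefficient).** Set

$$\mathrm{explore}(\mathcal C)=\inf_{\pi\in\Pi}\frac{1/N_1+\sup_{M\in\mathcal C}g_M(\pi)/R(M)}{w_{\mathcal C}(\pi)},$$

$$\mathrm{commit}(\mathcal C)=\inf_{\pi,\hat\pi\in\Pi}\ \sup_{M\in\mathcal C}\ \max\Big\{\frac{N_1g_M(\pi)}{R(M)},\ \frac{g_M(\hat\pi)}{\varepsilon(M)}\Big\},$$

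$$\Gamma(n_0)=\sup_{\mathcal C:\ n_0w_{\mathcal C}({\rm off})\le1}\ \min\{\mathrm{explore}(\mathcal C),\ \mathrm{commit}(\mathcal C)\}.$$

The supremum is over the sets of environments that $n_0$ offline samples cannot separate. The coefficient is small if each such set admits either affordable information or decisions acceptable to all its members.

**Definition 3.3 (Eluder-type condition).** The class has Eluder constant $C_E(T)$ if the following holds for all $\beta\ge1$, all $M\in\mathcal M$, and all sequences $(\pi_t,M_t)$ of length at most $T$:

$$\sum_{s<t}D^2_{\pi_s}(M_t,M)\le\beta\ \text{ for all }t\quad\Longrightarrow\quad\sum_tD^2_{\pi_t}(M_t,M)\le\beta\,C_E(T).$$

**Algorithm 2 (Explore or commit).** The inputs are $n_0$, a number $\gamma>\Gamma(n_0)$, and an integer $T>60\gamma bC_E(T)N_1$.

1. Read $\lceil60bn_0\rceil$ offline samples. Throughout, maintain $\mathcal C=\{M:M^\circ\in\mathcal V\}$.
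2. While $\mathrm{commit}(\mathcal C)\ge\gamma$, play one episode of a policy that witnesses $\mathrm{explore}(\mathcal C)<\gamma$.
3. Take $(\pi,\hat\pi)$ witnessing $\mathrm{commit}(\mathcal C)<\gamma$. Play $\pi$ for $N_1$ episodes and output $\hat\pi$.

If a step is impossible, or Step 2 reaches $T$ episodes, the algorithm commits arbitrarily.

**Theorem 3.2.** In every environment $M$, with probability at least $1-2\delta$, Step 2 lasts fewer than $T$ episodes, and

$$\mathrm{Regret}\le\gamma\,(60bC_E(T)+1)\,R(M),\qquad g_M(\hat\pi)\le\gamma\,\varepsilon(M).$$

## 4 Examples

Call a guarantee *standard* if $1\le N_1\varepsilon(M)\le R(M)$ for all $M$. This includes every gap-only guarantee with $\varepsilon\ge1/N_1$. It also includes every regret-only guarantee with $R\ge1$: take $\varepsilon=R/N_1$ and output the average of the played policies.

### 4.1 Tabular MDPs

Let $\mathcal M$ be any class of tabular MDPs with a fixed initial state and rewards in $\{0,1/H\}$. Transitions, reward probabilities and the Markov behavior policy may all be unknown.

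**Corollary 4.1.** For each $\lambda\ge1$ there is a factor $p=\mathrm{poly}(|\mathcal X|,|\mathcal A|,H,\log(N_0+N_1+\lambda))$ such that every standard guarantee satisfies the following.

1. If some algorithm meets it in expectation within factor $\lambda$, then $\Gamma(p\lambda N_0)\le p\lambda$.
2. If $\Gamma(\lambda N_0)\le\lambda$, then Algorithm 2 meets it in expectation within factor $p\lambda$. It also meets it with failure probability $\delta$ within factor $p\lambda\,\mathrm{polylog}(2/\delta)$.

### 4.2 Linear Contextual Bandits

Suppose the context distribution and the behavior policy $\rho$ are known. Rewards have mean $\phi(x,a)^\top\theta\in[0,1]$ and standard Gaussian noise. Here $\|\phi\|_2\le1$, and $\theta$ ranges over any subset of the unit ball of $\mathbb R^d$. With $\Sigma_\pi=\mathbb E_\pi[\phi\phi^\top]$,

$$\tfrac15\|\theta-\theta'\|^2_{\Sigma_\pi}\le D_\pi^2(\theta,\theta')\le\tfrac14\|\theta-\theta'\|^2_{\Sigma_\pi}.\tag{3}$$

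Up to constants, the offline data therefore enter $\Gamma(n_0)$ only through the matrix $n_0\Sigma_\rho$.

**Corollary 4.2.** Both statements of Corollary 4.1 hold for this class with $p=\mathrm{poly}(d,\log(N_0+N_1+\lambda))$, whatever the numbers of contexts and actions.

### 4.3 Coverage-Dependent Guarantees

Consider any class whose episode returns lie in $[0,1]$. The offline uncertainty about a policy $\pi\in\Pi_0$ is

$$U_M(\pi)=\sup\{|V_M^\pi-V_{M'}^\pi|:\ N_0D^2_{\rm off}(M,M')\le1\}.$$

Let $U^*(M)$ be its minimum over optimal policies. Let $U^-(M)$ be its maximum over sub-optimal policies, or $0$ if there are none. These play the role of $\sqrt{\mathtt C/N_0}$ for the two concentrability coefficients of Huang et al. (2025).

**Corollary 4.3.** We have $\Gamma(N_0)\le2$ for each of the following guarantees:

- (a) $R=\min\{\sqrt{N_1},\,N_1U^-\}$ and $\varepsilon=\min\{1/\sqrt{N_1},\,U^*\}$;
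- (b) $R=\min\{B,\ N_1U^*+N_1/B\}$ and $\varepsilon=\min\{B/N_1,\,U^*\}$, for any $B\in[\sqrt{N_1},N_1]$.

The trade-off in (b) is necessary. Consider two-armed Bernoulli bandits in which $\rho$ always pulls arm 1, with any $N_0$. Suppose an $N_1$-episode algorithm has expected regret at most $r$, where $r\ge1$, whenever arm 1 is optimal. Then its worst-case expected regret is at least $N_1/(128r)$, and its worst-case expected gap is at least $1/(128r)$.

Part (a) has the form of the two rates of Huang et al. (2025). Part (b) shows that coverage of the optimal policy can also reduce regret, to $N_1/B$. The price is regret $B$ and gap $B/N_1$ on poorly covered environments.

## 5 Lower Bounds

**Theorem 5.1.** For every class, guarantee, $\lambda$ and $\kappa$,

$$S(\lambda,\kappa)\le\big(\sqrt{F(\lambda)}+\sqrt\kappa\big)^2\le2F(\lambda)+2\kappa .$$

If $\chi^2\le c\,D^2$ for the outcome laws of every experiment under every ordered pair of environments, then also $S(\lambda,\kappa)\le\sqrt{e^{c\kappa}F(\lambda)}$.

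Under the second hypothesis, $\kappa$ can remain constant as $F(\lambda)\to0$. The characterization then extends to polynomially small failure probabilities at logarithmic cost.

The converse for $\Gamma$ uses one more condition.

**Definition 5.1 (Gap rank).** The class has gap rank at most $d$ if the following holds for every $\bar M\in\mathcal M$. There are linear functions $\tilde g_M:\Pi\to[0,\infty)$, for $M\in\mathcal M$, which span a space of dimension at most $d$ and satisfy

$$g_M(\pi)\le2\tilde g_M(\pi)+2HD_\pi^2(M,\bar M),\qquad \tilde g_M(\pi)\le2g_M(\pi)+2HD_\pi^2(M,\bar M).$$

**Theorem 5.2.** Suppose the class has gap rank at most $d$ and the guarantee is standard. If $F(\lambda)\le1/(16d)$, then

$$\Gamma(32d\lambda N_0)\le576d^2\lambda+10dH .$$

The factor $nJ$ in Theorem 3.1 cannot be substantially reduced.

**Theorem 5.3.** For every large $\ell$, there are a class with $\log|\mathcal M|=O(\ell)$ and a guarantee with $S(1,1/2)=0$, for which $F(\lambda)\le1/(5\ell)$ requires $\lambda=\Omega(\ell^2/\log\ell)$.

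On this example, Theorem 3.1 gives $\lambda=O(\ell^2)$.

**Remark 5.1.** The constrained DEC cannot replace the schedule value. At radius $\eta$ it equals

$$\sup_{\bar M\in\mathrm{conv}(\mathcal M)}\ \inf_\pi\ \sup\{g_M(\pi):M\in\mathcal M\cup\{\bar M\},\ D^2_\pi(M,\bar M)\le\eta^2\}.$$

For large $N_1$, let $\eta=N_1^{-1/2}$ and $\zeta=\eta/3$. Take two Bernoulli bandits with means $M_1=(\frac12,\frac14,\frac12-\zeta)$ and $M_2=(\frac14,\frac12,\frac12-\zeta)$. Explore-then-commit has regret $O(\log N_1)$.

Now let $\bar M=(1-8\zeta)M_1+8\zeta M_2$. It is within $\eta$ of $M_1$ on every arm, and $g_{M_1}+g_{\bar M}\ge\zeta$ on every arm. So $N_1$ times the DEC is at least $\sqrt{N_1}/6$, although the class has only two members.

## 6 Conclusion

Up to factors polynomial in the log-size of the class, a hybrid RL guarantee is attainable exactly when non-adaptive schedules meet it against every reference. In tabular MDPs and linear contextual bandits, the coefficient $\Gamma$ decides the question for all standard guarantees.

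The results are statistical, and the algorithms need not be computationally efficient. They do not give sharp powers of the dimension. For unstructured classes, the upper bound holds with the stated probability and is not claimed in expectation.

## A Related Works

**Hybrid RL and bandits.** Coverage-dependent bounds are known for tabular MDPs (Xie et al., 2021; Li et al., 2023) and linear MDPs (Wagenmaker and Pacchiano, 2023; Tan et al., 2024). They are also known under general function approximation (Song et al., 2023; Tan and Xu, 2024). Cheung and Lyu (2024), Nguyen-Tang and Arora (2024) and Chandak et al. (2026) give matching bounds for particular bandit families. Several of these are sharper than ours in the dimension, for the guarantees they treat.

**General complexity measures.** Foster et al. (2021, 2023) developed reference models and Hellinger constraints for minimax analysis. When there is no regret budget, our game is close to the quantile DEC of Chen et al. (2024). Regret budgets require the ordering and the environment-specific stopping times in Definition 3.1.

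Graves and Lai (1997) characterize asymptotic instance-optimal regret. Wagenmaker and Foster (2023) study when that rate is reached in finite time. Lattimore (2015) characterizes the attainable vectors of arm-wise worst-case regrets in unstructured bandits. The lower bound in Corollary 4.3 is an instance of his trade-off.

**Techniques.** Algorithm 1 adapts the halving method from noiseless query learning (Hegedűs, 1995; Hanneke, 2006) to noisy observations and unknown costs. The metric median goes back to Nemirovsky and Yudin; see Hsu and Sabato (2016). Likelihood-based version spaces and Eluder-type conditions are standard (Liu et al., 2023). The ratio in Definition 3.2 is inspired by information-directed sampling (Russo and Van Roy, 2018; Kirschner and Krause, 2018).

## B Proofs of the Main Results

**Lemma B.1.** Run an adaptive procedure of bounded length under two environments or references. Suppose that along every path, the squared Hellinger distances of the samples it observes sum to at most $\kappa$. Then the two laws of its record satisfy $D^2\le\kappa$. If each sample satisfies $\chi^2\le cD^2$, then the two laws also satisfy $1+\chi^2\le e^{c\kappa}$.

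*Proof.* We induct on the number of remaining samples. For the first claim, we may assume $\kappa\le2$. Suppose the first sample has squared distance $x$, and hence affinity $1-x/2$. By induction, every continuation has affinity at least $1-(\kappa-x)/2$. The total affinity is therefore at least

$$(1-x/2)\big(1-(\kappa-x)/2\big)\ge1-\kappa/2.$$

Likewise, the second moment of the likelihood ratio is at most $(1+cx)e^{c(\kappa-x)}\le e^{c\kappa}$. Internal randomization only averages these bounds. ∎

**Lemma B.2.** Under $M$, with probability at least $1-2\delta$, the following hold at all times. First, $M^\circ\in\mathcal V$. Second, every $M'\in\mathcal V$ satisfies $\sum D^2(M',M^\circ)\le4b$, where the sum runs over all offline samples and episodes so far.

*Proof.* Suppose first that the data come from $M^\circ$. Let $\mathcal L$ denote the cumulative log-likelihood. Since $1-x/2\le e^{-x/2}$, the process

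$$\exp\Big(\tfrac12\big(\mathcal L(M')-\mathcal L(M^\circ)\big)+\tfrac12\sum D^2(M',M^\circ)\Big)$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$\mathcal L(M')-\mathcal L(M^\circ)\le2b-\sum D^2(M',M^\circ)$$

for all $M'\in\mathcal N$ and all times. Hence $M^\circ$ is never removed. For a surviving $M'$, the left side is at least $-2b$, which gives the bound $4b$.

By Lemma B.1 and (2), the runs under $M$ and $M^\circ$ are within total variation $\delta$. ∎

**Lemma B.3.** Let $\bar M$ be the median reference of $\mathcal V_0$, let $M^\circ\in\mathcal V_0$, and let $\mu$ be nonnegative weights on experiments. Then at least a third of the models $M'\in\mathcal V_0$ satisfy

$$\sum_e\mu(e)D_e^2(M',M^\circ)\ge\frac1{16}\sum_e\mu(e)D_e^2(\bar M,M^\circ).$$

*Proof.* Fix $e$. Let $r$ be the radius of the smallest ball around $M^\circ$ that contains more than half of $\mathcal V_0$. The corresponding ball around $\bar M_e$ has radius at most $r$. The two balls intersect, so $D_e(\bar M,M^\circ)\le2r$.

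By minimality of $r$, at least half of $\mathcal V_0$ lies at distance at least $r$ from $M^\circ$. Call these models *far at $e$*. They satisfy $D_e^2(M',M^\circ)\ge D_e^2(\bar M,M^\circ)/4$.

We may assume that the sum on the right of the claim is positive. Let $\theta(M')\in[0,1]$ be the fraction of that sum contributed by experiments at which $M'$ is far. The average of $\theta$ over $\mathcal V_0$ is at least $1/2$. Hence $\theta\ge1/4$ on at least a third of $\mathcal V_0$, and these models satisfy the claim. ∎

**Proof of Theorem 3.1.** Each restart shrinks $\mathcal V$ to at most $2/3$ of its size, so there are at most $J$ phases. Each phase has at most $n\lambda N_1$ episodes, and a completed phase has at least $N_1$. This proves admissibility.

Given the past, each new schedule fails on $M$ with probability at most $s$. So with probability at least $1-Js-2\delta$, no drawn schedule fails on $M$ and the event of Lemma B.2 holds. We work on this event.

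Suppose a phase has completed $t\ge0$ blocks without a restart. Then more than two thirds of $\mathcal V_0$ survive. Apply Lemma B.3 with weight $n\lambda N_0$ on the offline experiment and weights $n\sum_{j\le t}\pi_j$ on $\Pi_0$. One of the models it provides must survive, so Lemma B.2 gives $nI_t(M^\circ)\le64b$. The triangle inequality and (2) now give

$$I_t(M)\le2I_t(M^\circ)+2\alpha\lambda(N_0+N_1)\le\frac{128b}n+\frac2n\le\kappa.\tag{4}$$

Hence block $t$ is executed only if $I_{t-1}(M)\le\kappa$. Since the schedule does not fail on $M$, the regret of the phase is at most $n\lambda R(M)$. Summing over phases gives the regret bound.

When Step 4 is reached, (4) gives $I_m(M)\le\kappa$. Therefore $g_M(\hat\pi)\le\lambda\varepsilon(M)$. Letting $s$ decrease to $S(\lambda,\kappa)$ proves the last assertion. ∎

**Proof of Corollary 3.1.** For part 1, apply Theorem 3.1 with $s=5\kappa$ and $\delta=1/40$. Then $Js+2\delta=0.1$ and $nJ=O(L^3)$. For part 2, Theorem 5.1 shows that $F(\lambda)\le\kappa$ implies $S(\lambda,\kappa)\le4\kappa$. Part 3 follows from part 2 and (1) with $k=200J$. ∎

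**Proof of Theorem 3.2.** Work on the event of Lemma B.2, so that $M\in\mathcal C$ throughout. By the triangle inequality and (2), every $M'\in\mathcal C$ satisfies

$$\sum D^2(M',M)\le3(\delta^2+4b+\delta^2)\le15b .$$

Its offline part gives $n_0w_{\mathcal C}({\rm off})\le1$. Since $\gamma>\Gamma(n_0)$, the required witnesses always exist.

Let $\mathcal C_t$ be the set before exploration episode $t$. Then $w_{\mathcal C_t}(\pi_t)\le4\sup_{M'\in\mathcal C_t}D^2_{\pi_t}(M',M)$. Definition 3.3 with $\beta=15b$ gives

$$\sum_t\Big(\frac1{N_1}+\frac{g_M(\pi_t)}{R(M)}\Big)\le\gamma\sum_tw_{\mathcal C_t}(\pi_t)\le60\gamma bC_E(T).$$

So Step 2 ends before $T$ episodes, with regret at most $60\gamma bC_E(T)R(M)$. Step 3 adds regret at most $\gamma R(M)$ and outputs a policy with gap at most $\gamma\varepsilon(M)$. ∎

## C Proofs for the Examples

**Lemma C.1.** Suppose that for each $M$ there are positive semidefinite $k\times k$ matrices $X_\pi$ and $Y_{M'}$, with traces at most $q$, such that for some $a\ge1$,

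$$a^{-1}\operatorname{tr}(X_\pi Y_{M'})\le D_\pi^2(M',M)\le a\operatorname{tr}(X_\pi Y_{M'}).$$

Then one may take $C_E(T)=4a^2k\log(1+Tq^2)$.

*Proof.* Let $A_t=I/q+\sum_{s<t}X_{\pi_s}$. The hypothesis of Definition 3.3 gives $\operatorname{tr}(A_tY_{M_t})\le1+a\beta\le2a\beta$. For positive semidefinite matrices, $\operatorname{tr}(XY)\le\operatorname{tr}(A_t^{-1}X)\operatorname{tr}(A_tY)$. Since also $D^2\le2$,

$$D^2_{\pi_t}(M_t,M)\le2a^2\beta\min\{1,\operatorname{tr}(A_t^{-1}X_{\pi_t})\}\le4a^2\beta\log\frac{\det A_{t+1}}{\det A_t}.$$

Summing over $t$ proves the claim. ∎

**Proof of Corollary 4.1.** Put $d=|\mathcal X||\mathcal A|H$.

*Eluder constant.* Let $y_h(x,a)$ be the squared Hellinger distance between the laws of reward and next state under $M$ and $M'$. Let $z_h=\mathbb E^{M,\pi}y_h(x_h,a_h)$.

Replace the kernels of $M$ by those of $M'$ one step at a time, starting from the last step. The triangle inequality gives $D_\pi^2\le(\sum_h\sqrt{z_h})^2\le H\sum_hz_h$.

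Conversely, $\sqrt{z_h}$ is the distance between two laws of a transition, both with the step-$h$ occupancy of $M$. Compare each with the law of that transition under $M'$. By data processing, each distance is at most $D_\pi$, so $z_h\le4D_\pi^2$.

Thus Lemma C.1 applies with $X_\pi$ the diagonal matrix of occupancies, $Y_{M'}=\operatorname{diag}(y)$, $k=d$, $a=4H$ and $q=2d$.

*Gap rank.* Let $Z_M=\sum_h\big(V^*_{M,h}(x_h)-Q^*_{M,h}(x_h,a_h)\big)\in[0,H]$. The performance difference identity gives $g_M(\pi)=\mathbb E^{M,\pi}Z_M$. Define $\tilde g_M(\pi)=\mathbb E^{\bar M,\pi}Z_M$, which is linear in the $d$ occupancies of $\bar M$. Minkowski's inequality gives

$$\big|\sqrt{g_M(\pi)}-\sqrt{\tilde g_M(\pi)}\big|\le\sqrt H\,D_\pi(M,\bar M).$$

So the gap rank is at most $d$.

*Cover.* Partition all probabilities into a fine grid, and keep one member of $\mathcal M$ from each nonempty cell. This gives $\log|\mathcal N|=O(|\mathcal X|d\log(2d/\alpha))$.

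Part 1 now follows from (1) with $k=32d$ and Theorem 5.2, because $\Gamma$ is nonincreasing.

For part 2, apply Theorem 3.2 with $n_0=\lambda N_0$ and $\gamma=2\lambda$. Both $b$ and $C_E(T)$ depend logarithmically on $T$, $1/\alpha$ and $1/\delta$, so all requirements can be met at the stated cost. For the bound in expectation, choose $2\delta\le1/(T+N_1)$. The failure event then adds at most $1\le R(M)$ to the regret and at most $1/N_1\le\varepsilon(M)$ to the gap. ∎

**Proof of Corollary 4.2.** Unit-variance Gaussians whose means differ by $u\in[-1,1]$ have $D^2=2(1-e^{-u^2/8})\in[u^2/5,u^2/4]$. This proves (3).

Lemma C.1 applies with $X_\pi=\Sigma_\pi$, $Y=(\theta'-\theta)(\theta'-\theta)^\top$, $a=5$ and $q=4$. The gap $g_\theta(\pi)$ is affine in $\mathbb E_\pi\phi$, so $\tilde g=g$ has rank at most $d+1$. Also, $\log|\mathcal N|=O(d\log(2/\alpha))$. The rest is as in the previous proof. ∎

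**Proof of Corollary 4.3.** Fix $\mathcal C$ with $N_0w_{\mathcal C}({\rm off})\le1$. Over $\Pi_0$, let $\pi_-$ maximize $\inf_{M\in\mathcal C}V_M^\pi$, with maximum $v_-$. Let $\pi_+$ maximize $\sup_{M\in\mathcal C}V_M^\pi$, with maximum $v_+$. Put

$$u=v_+-v_-,\qquad \omega=v_+-\inf_{M\in\mathcal C}V_M^{\pi_+}\ge u .$$

Returns lie in $[0,1]$, so $w_{\mathcal C}(\pi_+)\ge\omega^2$.

For $M\in\mathcal C$, the optimal value is at most $v_+$. It is also at most $v_-+U^*(M)$, by the definition of $v_-$. Moreover, $v_+-V_M^{\pi_+}\le U_M(\pi_+)$. Hence

$$g_M(\pi_-)\le\min\{u,U^*(M)\},\qquad g_M(\pi_+)\le\min\{\omega,U^-(M)\}.$$

(a) If $\omega\le N_1^{-1/2}$, the pair $(\pi_+,\pi_-)$ gives $\mathrm{commit}(\mathcal C)\le1$. Otherwise, both $1/N_1$ and $g_M(\pi_+)/R(M)$ are at most $\omega^2$, so $\mathrm{explore}(\mathcal C)\le2$.

(b) If $u\le B/N_1$, the pair $(\pi_-,\pi_-)$ gives $\mathrm{commit}(\mathcal C)\le1$. Otherwise $\omega>B/N_1$. Since $R\ge N_1/B$,

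$$\mathrm{explore}(\mathcal C)\le\frac{1/N_1+\omega B/N_1}{\omega^2}\le2 .$$

For the lower bound, let $\Delta=1/(32r)$. Give arm 1 mean $1/2$, and give arm 2 mean $1/2\pm\Delta$ under $M_\pm$. The offline laws coincide. Under $M_-$, arm 2 is pulled at most $r/\Delta$ times in expectation. The KL divergence between the two runs is therefore at most $16\Delta^2\cdot r/\Delta=1/2$, so their total variation is at most $1/2$.

Every statistic $x\in[0,1]$ thus satisfies $\mathbb E_-[x]+\mathbb E_+[1-x]\ge1/2$. Apply this to the fraction of pulls of arm 2, and to the weight of arm 2 in $\hat\pi$. This gives the bounds $N_1\Delta/4$ and $\Delta/4$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Take a $\lambda$-admissible algorithm whose failure probability is at most $f$ in every environment. Fix a reference $\bar M$ and run the algorithm on data from $\bar M$. Let $Q$ be the law of the resulting list of policies and output. Note that $Q$ does not depend on $M$.

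Fix $M$. If $I_0(M)>\kappa$, no schedule fails on $M$. Otherwise, stop the run as soon as the algorithm announces a policy $\pi_t$ with $I_t(M)>\kappa$. Record this policy, but do not observe its episode. If this never happens, record the whole run.

The event $E$ that the schedule fails on $M$ is determined by the stopped record. Under $M$, this event implies that the algorithm fails, so $\mathbb P_M(E)\le f$.

The observed samples carry total squared distance at most $\kappa$. Lemma B.1 and data processing therefore give

$$\sqrt{Q(E)}\le\sqrt{\mathbb P_M(E)}+\sqrt\kappa .$$

Under the $\chi^2$ hypothesis, Lemma B.1 and the Cauchy–Schwarz inequality give $Q(E)\le\sqrt{e^{c\kappa}\,\mathbb P_M(E)}$. Let $f$ decrease to $F(\lambda)$. ∎

### D.2 Proof of Theorem 5.2

Set $\kappa=1/(16d)$. Theorem 5.1 gives $S(\lambda,\kappa)\le1/(4d)$. Fix $\mathcal C$ with $\lambda N_0w_{\mathcal C}({\rm off})\le\kappa/2$, and use any $\bar M\in\mathcal C$ as the reference.

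**Step 1: Reduce to $2d$ environments.** A bounded family spanning at most $d$ dimensions has at most $d$ members that express every member with coefficients in $[-2,2]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). To obtain one, choose a basis from the family whose absolute determinant is at least half the supremum, and apply Cramer's rule.

Apply this to the families $\{\tilde g_M/R(M)\}$ and $\{\tilde g_M/\varepsilon(M)\}$, for $M\in\mathcal C$. They are bounded because the guarantee is standard. We obtain a set $\mathcal B\subseteq\mathcal C$ of size at most $2d$. The functions are nonnegative, so for every $\pi$,

$$\sup_{M\in\mathcal C}\frac{\tilde g_M(\pi)}{R(M)}\le2d\max_{M\in\mathcal B}\frac{\tilde g_M(\pi)}{R(M)},\tag{5}$$

and the same holds with $\varepsilon$ in place of $R$.

By a union bound, some schedule $(\pi_1,\dots,\pi_m;\hat\pi)$ fails on no member of $\mathcal B$. Extend its list of policies by $N_1$ copies of $\hat\pi$. Let $\bar\pi_t$ be the average of the first $t$ policies, and put $W_t=t\,w_{\mathcal C}(\bar\pi_t)$ and $W_0=0$. The sequence $W_t$ is nondecreasing, and $I_t(M)\le\kappa/2+W_t$ for $M\in\mathcal C$.

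**Step 2: Little information implies a good commitment.** Suppose $W_{m+N_1}\le\kappa/2$. Then $g_M(\hat\pi)\le\lambda\varepsilon(M)$ on $\mathcal B$. Also, for every $M\in\mathcal C$,

$$2HD^2_{\hat\pi}(M,\bar M)\le H\kappa/N_1\le H\varepsilon(M).$$

Definition 5.1 and (5) give $g_M(\hat\pi)/\varepsilon(M)\le4d(2\lambda+H)+H$ on $\mathcal C$. Since $N_1\varepsilon\le R$, the pair $(\hat\pi,\hat\pi)$ shows that $\mathrm{commit}(\mathcal C)\le8d\lambda+5dH$.

**Step 3: Otherwise, exploration is affordable.** Let $t\le2\lambda N_1$ be the first index with $W_t>\kappa/2$. We claim that $t\,g_M(\bar\pi_t)\le2\lambda R(M)$ on $\mathcal B$.

If $t\le m$, this follows from $I_{t-1}(M)\le\kappa$. If $t>m$, then $I_m(M)\le\kappa$. The original list then costs at most $\lambda R(M)$, and the appended copies cost at most $N_1\lambda\varepsilon(M)\le\lambda R(M)$.

Since $R\ge1$, Definition 5.1 gives $t\,\tilde g_M(\bar\pi_t)/R(M)\le4\lambda+2HW_t$ on $\mathcal B$. By (5) and Definition 5.1 again,

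$$t\,g_M(\bar\pi_t)/R(M)\le16d\lambda+10dHW_t\qquad\text{for all }M\in\mathcal C .$$

Using $\bar\pi_t$ as the exploration policy, and $W_t>1/(32d)$, we obtain

$$\mathrm{explore}(\mathcal C)\le\frac{2\lambda+16d\lambda+10dHW_t}{W_t}\le576d^2\lambda+10dH .\qquad∎$$

### D.3 Proof of Theorem 5.3

**Hard instance.** Take a ternary tree of depth $\ell$, and let $\zeta=2^{-\ell}$. There is one environment located at each leaf $z$. For each internal node $x$ and each $k\in[2^\ell]$, there is also a *trap* $(x,k)$ located at $x$. An episode consists of one action, a reward and an observed next state. The actions are as follows.

- For each non-root node $y$, $\mathrm{probe}(y)$ reports whether the environment lies in the subtree rooted at $y$.
- For each internal node $x$, $\mathrm{test}(x)$ returns $2^\ell$ independent fair bits. Under the trap $(x,k)$, bit $k$ is instead fixed to $1$.

All rewards equal $1/2$, with two exceptions. Under a leaf $z$, $\mathrm{probe}(z)$ pays $1/2+\zeta$. Under a trap at $x$, probing a child of $x$ pays $0$.

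Set $N_0=0$, $N_1=\ell^2$, $R\equiv6\zeta$ and $\varepsilon\equiv\infty$. Distinct outcome laws of an action have $D^2\ge2-\sqrt2>1/2$. So one action on which $M$ differs from the reference takes $I_t(M)$ above the threshold. We then say that $M$ is *excluded*.

**Step 1: The schedule value is zero.** Given a reference, let $x$ be a deepest node whose probe it answers positively, or the root if there is none. Use the following schedule.

1. If $x$ is not the root, test its parent and then probe $x$.
2. If $x$ is a leaf, keep probing it. Otherwise, test $x$, probe its three children, and continue arbitrarily.

There is one exception. If a scheduled test has the law of a trap under the reference, repeat that test to the end. Only that trap can remain, and the test costs it nothing.

In all other cases, each test excludes the traps at its node before any child of that node is probed. Probing $x$ excludes all environments outside its subtree. If $x$ is internal, the three child probes are negative under the reference and exclude everything that remains. Thus, before exclusion, traps pay nothing and leaves pay at most $6\zeta$. Hence $S(1,1/2)=0$.

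**Step 2: An algorithm must make many discoveries.** Suppose $F(\lambda)\le1/(5\ell)$, and take an algorithm with failure probability at most $f=1/(4\ell)$. We may assume $K:=60\lambda+1\le\ell^2$. Choose a leaf $z$ uniformly.

Consider the episodes during which the cumulative regret stays at most $6\lambda\zeta$. The expected number of these episodes whose action is not $\mathrm{probe}(z)$ is at most $6\lambda$. So with probability at least $0.9-f$, the algorithm probes $z$ within $K$ episodes.

Call a positive probe a *record* if it is deeper than all earlier positive probes. Fix all random coins, including the test outcomes, which do not depend on $z$. The run is then determined by the times of its records. So at most $(K+1)^j$ leaves are found within $K$ episodes using at most $j$ records. For

$$j=\big\lfloor\ell/(2\log_3(K+1))\big\rfloor,$$

these leaves form a fraction at most $3^{-\ell/2}$ of all leaves.

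**Step 3: Each discovery needs many tests.** Let $x$ be a proper ancestor of $z$. Let $E_x$ be the event that the algorithm probes a child of $x$ after at most $\ell/2$ tests of $x$, with no earlier positive probe deeper than $x$.

Up to that moment, the runs under $z$ and under a uniformly random trap at $x$ differ only in the outcomes of those tests. For $i$ tests, the $\chi^2$ divergence of the trap mixture from fair bits is $(2^i-1)/2^\ell$. So the two stopped runs are within total variation $2^{-\ell/4}$.

Under a trap at $x$, probing a child has gap $1/2$. Such a probe is therefore executed with probability at most $f+12\lambda\zeta$. It follows that

$$\mathbb P_z(E_x)\le f+12\lambda\zeta+2^{-\ell/4}.$$

A union bound over the $\ell$ ancestors gives total probability at most $1/4+o(1)$.

With positive probability, then, the first $K$ episodes contain more than $j$ records and no $E_x$ occurs. Distinct records have distinct parents, and each of these parents was tested more than $\ell/2$ times. Hence $K\ge j\ell/2$, which gives $\lambda=\Omega(\ell^2/\log\ell)$. ∎
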